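\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{Diag}

\begin{document}

\title[A mobility edge for outliers]{A mobility edge for the outliers of nearly Ramanujan graphs with increasingly many random spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We add about $N^\alpha$ diagonal spikes, $0<\alpha<1$, at random positions to the adjacency matrix of a nearly Ramanujan, locally tree-like $d$-regular graph on $N$ vertices, such as a random regular graph of fixed degree $d\geq3$. The spikes are independent, positive and bounded, with a bounded and almost everywhere continuous density. The outliers are distributed as free subordination predicts, but for $\alpha>1/2$ their eigenvectors undergo an Anderson transition at $E_c=(d-1)^\alpha+(d-1)^{1-\alpha}$. With $o(N^\alpha)$ exceptions, an eigenvector above $E_c$ is bound to a single spike, while an eigenvector at $(d-1)^s+(d-1)^{1-s}$, $1/2<s<\alpha$, is spread over $N^{(\alpha-s)/(1-s)+o(1)}$ vertices. At almost every energy above $E_c$ the local eigenvalue statistics are Poisson.
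\end{abstract}
\maketitle

\section{Introduction}

A few exceptional eigenvalues of a Hermitian matrix $A_N$, its \textit{spikes}, can create eigenvalues of $A_N+B_N$ outside the limiting spectrum, called \textit{outliers}. When $B_N$ is unitarily invariant and the number of spikes is fixed, a subordination function $\omega$ describes this effect \cite{bgn,bbcf}. A spike $\theta$ creates outliers at the solutions of $\omega(E)=\theta$, and an outlier eigenvector has squared overlap $1/\omega'(E)$ with the eigenspace of its spike.

Thompson \cite{thompson} extended the description of the eigenvalues to $o(N)$ spikes that accumulate only on the limiting spectrum of $A_N$, so that finitely many of them matter at any given precision. He asked what happens when the spikes accumulate elsewhere or do not converge. For perturbations of growing rank, the positions of outliers and the associated subspaces have been studied in \cite{huang,shmalo}. There is a finer issue, however. Once the outliers fill an interval, their spacing may be smaller than the interaction between different spikes, and an outlier need no longer belong to any one spike.

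We determine when this happens, and what the eigenvectors then look like, for a model in which permutation invariance replaces unitary invariance. Here $B_N$ is the adjacency matrix of a nearly Ramanujan, locally tree-like graph of fixed degree $d=K+1$. The matrix $A_N$ is diagonal, with about $N^\alpha$ independent positive spikes at random vertices and zeros elsewhere. The spikes are drawn from a fixed bounded, almost everywhere continuous density of compact support. Write an energy to the right of the bulk as $E=K^s+K^{1-s}$, with $s>1/2$. We prove that, with $o(N^\alpha)$ exceptions:
\begin{enumerate}[\indent {$-$}]
\item if $s>\alpha$, an eigenvector is close to the exponentially decaying bound state of one spike;
\item if $s<\alpha$, almost all the mass of an eigenvector lies on coordinates whose squares are $N^{-D+o(1)}$, where $D=(\alpha-s)/(1-s)$.
\end{enumerate}
Since $0<D<\alpha$, eigenvectors of the second kind occupy polynomially many spikes but a vanishing fraction of them. Such a phase is called non-ergodic extended. The threshold has a simple interpretation. Bound states decay like $K^{-s\dist}$, two typical vertices are at distance $\log_KN$, and the resulting interaction $N^{-s}$ competes with the spacing $N^{-\alpha}$.

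An energy separating localized from extended states is a \textit{mobility edge}. For the Anderson model on the infinite regular tree, Aizenman and Warzel \cite{aw} showed that a weak unbounded potential produces extended states by resonance up to the energy $K+1$. This is the limit of our edge as $\alpha\to1$. For large degree, a mobility edge was established on the tree in \cite{al} and on random regular graphs in \cite{ll}. On finite regular graphs, quantum ergodicity at weak disorder \cite{as} and Poisson statistics at strong disorder \cite{geisinger} are also known. Our model cannot be studied through its local limit, which is the tree without potential.

Transitions have also been proved for L\'evy matrices \cite{bg,abl}, and for Erd\H{o}s--R\'enyi graphs of logarithmic degree \cite{adk1,adk2}, where vertices of large degree act as spikes. For the latter, Tarzia \cite{tarzia} predicted partial delocalization from a resonance criterion like the one above. Non-ergodic delocalization is known for the mean-field Rosenzweig--Porter model \cite{vsw}. Our exponent agrees with the prediction of Biroli and Tarzia \cite{bt} for its heavy-tailed variant, taken with size $N^\alpha$ and tail index $1/s$. We know of no earlier model on graphs of fixed degree for which both the edge and such an exponent have been determined rigorously.

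The proof uses spectral averaging \cite{wegner,sw}, Minami's determinant estimate \cite{minami}, and the optimal mixing of nonbacktracking walks on Ramanujan graphs \cite{lp}. Fractional moments of the imaginary part of the resolvent were used in \cite{bg}, and the idea that resonances force this imaginary part to be large comes from \cite{aw}. The new steps are a closed inequality for such a moment, obtained from an $\ell^q$ bound on the resolvent of the graph, and a bootstrap giving a matching lower bound almost down to the eigenvalue spacing.

\section{Statement of Main Results}

Fix $d\geq3$ and put $K=d-1$. For $E>2\sqrt K$ define $s=s(E)>1/2$ and $\omega(E)$ by
\[E=K^s+K^{1-s},\qquad \omega(E)=K^s-K^{-s}.\]
The Cauchy transform of the Kesten--McKay law $\nu$ is $1/\omega$, so $\omega$ is the first subordination function of $\delta_0\boxplus\nu$. On the infinite tree, a spike $\omega(E)$ at a vertex $x$ creates the eigenvalue $E$, with eigenvector $K^{-s\dist(x,\cdot)}$. On a finite graph we write $\Phi_{x,E}$ for the unit vector proportional to $K^{-s\dist(x,\cdot)}$.

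\begin{theorem}\label{main}
Assume that we are given:
\begin{enumerate}[$1$.]
\item A number $\alpha\in(0,1)$. We put $r=N^\alpha$ and $p=r/N$.
\item Adjacency matrices $B_N$ of $d$-regular graphs on $N$ vertices, for $N\to\infty$ along some sequence, such that:
\begin{enumerate}[\indent {$-$}]
\item apart from one eigenvalue $d$, all eigenvalues have modulus at most $2\sqrt K+o(1)$;
\item for each fixed $m$, the ball of radius $m$ is a tree around all but $o(N)$ vertices.
\end{enumerate}
\item A bounded, almost everywhere continuous probability density $f$ with compact support in $(0,\infty)$.
\item Matrices $A_N=\diag(a_1,\dots,a_N)$ with independent entries, each of which is $0$ with probability $1-p$ and otherwise has density $f$.
\end{enumerate}
Let $S=\{x:a_x\neq0\}$. Let $\lambda_j$ be the eigenvalues of $X_N=A_N+B_N$, with real orthonormal eigenvectors $\psi_j$. Set
\[E_c=\begin{cases}K^\alpha+K^{1-\alpha},&\alpha>1/2,\\ 2\sqrt K,&\alpha\leq1/2,\end{cases}
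\qquad D(E)=\frac{\alpha-s(E)}{1-s(E)}\quad\text{for }2\sqrt K<E<E_c.\]
Then the following hold for every compact interval $I\subset(2\sqrt K,\infty)$ and every $\eps>0$.
\begin{enumerate}[$1$.]
\item In probability,
\[\frac1r\,\#\{j:\lambda_j\in I\}\longrightarrow\int_If(\omega(E))\,\omega'(E)\,dE.\]
\item If $I\subset(E_c,\infty)$, then
\[\frac1r\,\E\,\#\Big\{j:\lambda_j\in I,\ \min_{x\in S,\,\pm}\|\psi_j\pm\Phi_{x,\lambda_j}\|_2>\eps\Big\}\longrightarrow0.\]
\item If $I\subset(2\sqrt K,E_c)$, then
\[\frac1r\,\E\sum_{j:\lambda_j\in I}\ \sum_{x=1}^N\psi_j(x)^2\,\one\Big\{\psi_j(x)^2\notin\big[N^{-D(\lambda_j)-\eps},N^{-D(\lambda_j)+\eps}\big]\Big\}\longrightarrow0.\]
\end{enumerate}
\end{theorem}

In case 3 it follows that, for all but $o(r)$ eigenvectors, the smallest set carrying any fixed proportion in $(0,1)$ of the mass has $N^{D(\lambda_j)+o(1)}$ elements.

The graphs are deterministic, and the nonbipartite Ramanujan graphs of \cite{lps} are allowed. By Friedman's theorem \cite{friedman}, for every $\eps>0$ the nontrivial eigenvalues of a uniformly random $d$-regular graph have modulus at most $2\sqrt K+\eps$ with probability tending to one. Such a graph also has few short cycles. By conditioning on the graph, all our results therefore hold for random regular graphs independent of $A_N$.

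The third assertion rests on the next theorem. It identifies the width over which the other spikes smear the energy of a given one.

\begin{theorem}\label{width}
Under the assumptions of Theorem \ref{main}, let $2\sqrt K<E<E_c$, and suppose that $f$ is continuous and positive at $\omega(E)$. Put
\[\Gamma=p^{s/(1-s)}=N^{D(E)}/r.\]
Fix $\kappa\in(0,D(E))$ and $\eps>0$, let $\eta=\eta_N\in[N^\kappa/r,\Gamma]$, and let $y$ be an independent uniformly random vertex. Then, with probability tending to one,
\[N^{-\eps}\Gamma\leq-\im\big[(E+i\eta-X_N)^{-1}\big]_{yy}\leq N^\eps\Gamma.\]
\end{theorem}

The result on Poisson statistics is stated and proved in Section 5.

\section{Preliminary Results}

We drop the index $N$ and write $G(z)=(z-B)^{-1}$ and $R(z)=(z-X)^{-1}$. The coordinate vectors are $e_x$, the projection onto constant vectors is $J$, and $u\cdot v=\sum_xu(x)v(x)$ is the bilinear product. Norms without a subscript are $\ell^2$ norms or the corresponding operator norms. The letter $y$ always denotes an independent uniform vertex. ``With high probability'' means with probability tending to one.

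In this section $E>2\sqrt K$, $E\neq d$, and $z=E+i\eta$ with $0\leq\eta\leq1$. We put $\zeta=K^{-s}$ and $g=1/\omega(E)=\zeta/(1-\zeta^2)$. An exponent $q$ is \textit{admissible} if $1<q<2$ and $qs>1$. Constants may depend on all fixed parameters, including $q$, but not on $N$ or $\eta$. They are locally uniform in $E$, and $N$ is always large.

Let $B^{(j)}_{xw}$ be the number of nonbacktracking walks of length $j$ from $x$ to $w$. For $\ell\geq1$ the matrix $P_\ell=B^{(\ell)}/(dK^{\ell-1})$ is symmetric and stochastic. A \textit{random $\ell$-pair} is a pair of vertices $(x,w)$, independent of $A$, with law $(P_\ell)_{xw}/N$.

\begin{lemma}\label{graph}
\begin{enumerate}[\upshape(a)]
\item For admissible $q$ we have $\|G(z)\|_{\ell^q\to\ell^q}\leq C$. This also holds for functions with values in a Hilbert space.
\item $\|G(E)e_y-g\zeta^{\dist(y,\cdot)}\|\to0$ in probability.
\item If $K^\ell\leq N$, then $\|P_\ell-J\|$ and $\max_x\|P_\ell e_x\|$ are at most $N^{o(1)}K^{-\ell/2}$.
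\item If $E<d$ and $K^\ell\leq N^{1-c}$ for some fixed $c>0$, then a random $\ell$-pair satisfies $G_{xw}(E)\geq g\zeta^\ell/2$ with high probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The relations $B^{(2)}=B^2-d$ and $BB^{(j)}=B^{(j+1)}+KB^{(j-1)}$ for $j\geq2$ give
\[\sum_{j\geq0}t^jB^{(j)}=(1-t^2)(1-tB+Kt^2)^{-1}.\]
Fix $\eps>0$. On the range of $1-J$, the right side is analytic and uniformly bounded for $|t|\leq K^{-1/2-\eps}$. Cauchy's estimate gives $\|B^{(j)}(1-J)\|\leq C_\eps K^{j(1/2+\eps)}$ for all $j$, which proves (c). On $\ell^1$ the same matrix has norm at most $3K^j$. Both bounds hold for Hilbert-valued functions, so interpolation gives
\[\|B^{(j)}(1-J)\|_{\ell^q\to\ell^q}\leq C_\eps K^{j(1/q+\eps)}.\]
Write $z=t^{-1}+Kt$ with $|t|<K^{-1/2}$. As a function of $z$, $t$ is the Cauchy transform of the semicircle law on $[-2\sqrt K,2\sqrt K]$, so $|t|\leq\zeta$. Now (a) follows from
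\[G(z)=\frac{t}{1-t^2}\sum_{j\geq0}t^jB^{(j)}(1-J)+\frac{J}{z-d}.\]
At $z=E$ this identity also shows that
\begin{equation}\label{trunc}
G(E)=g\sum_{j\leq m}\zeta^jB^{(j)}+W_m+c_mJ,
\end{equation}
where $\|W_m\|\leq C_\eps(\zeta K^{1/2+\eps})^m$ for small $\eps$, and $|c_m|\leq C\sum_{j\leq m}(K\zeta)^j$. Apply this to $e_y$, and let $N\to\infty$ and then $m\to\infty$. Since $K\zeta^2<1$, we obtain (b).

For (d) take $m=\ell+\lfloor\frac c2\log_KN\rfloor$. The terms of the sum in \eqref{trunc} have nonnegative entries, so its $(x,w)$ entry is at least $g\zeta^\ell$. By (c),
\[\E|(W_m)_{xw}|\leq N^{o(1)}\zeta^\ell(\zeta\sqrt K)^{m-\ell}=o(\zeta^\ell).\]
Finally $K\zeta>1$, so $|c_m|/N\leq C\zeta^\ell K^m/N=o(\zeta^\ell)$.
\end{proof}

We next describe the dependence on one spike. A superscript $w$ means that $a_w$ has been replaced by zero. The law of $X^w$ is that of $X$ conditioned on an event of probability $1-p$. Hence
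\begin{equation}\label{remove}
\E F(X^w)\leq2\,\E F(X)\qquad\text{for }F\geq0,
\end{equation}
and we use this freely to transfer estimates from $X$ to $X^w$. For $\eta>0$ put
\[u_x=\sqrt\eta\,Re_x,\qquad\gamma_x=\|u_x\|^2=-\im R_{xx}.\]
The ratio $\gamma_x/\eta$ decreases in $\eta$, and $\gamma_x\geq c\eta$ because $\|X\|\leq C$. Let $t_w=(a_w^{-1}-R^w_{ww})^{-1}$ for $w\in S$, and $t_w=0$ otherwise. The rank-one formula reads
\begin{equation}\label{rankone}
R=R^w+t_wR^we_we_w^TR^w,\qquad a_wRe_w=t_wR^we_w.
\end{equation}
We set $\phi_w=a_wu_w$ and $m_w=\|\phi_w\|^2$. Then
\begin{equation}\label{cavity}
\phi_w=t_wu^w_w,\qquad u_x=u_x^w+R^w_{xw}\phi_w,\qquad m_w=|t_w|^2\gamma_w^w\leq1/\gamma_w^w.
\end{equation}
Let $\rho(v)=v^{-2}f(1/v)$ be the density of the reciprocal of a spike. It is bounded. We write $\E_w$ and $\Prob_w$ for integration over $a_w$ alone.

\begin{lemma}\label{onespike}
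For $1<q\leq2$ and $T,M>0$,
\begin{gather*}
\Prob_w(|t_w|>T)\leq Cp/T,\qquad\E_w\big[|t_w|^q;|t_w|\leq T\big]\leq CpT^{q-1},\qquad\E_w|t_w|^q\leq Cp(\gamma_w^w)^{1-q},\\
\E_wm_w\leq Cp,\qquad\E_w[m_w;m_w\leq M]\leq Cp(M\gamma_w^w)^{1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
The event $|t_w|>T$ confines $a_w^{-1}$ to an interval of length $2/T$. This is the first bound, and integrating it gives the second. For the third take $T=1/\gamma_w^w$. The last two follow by taking $q=2$, with $T=1/\gamma_w^w$ and $T=(M/\gamma_w^w)^{1/2}$.
\end{proof}

The following form of spectral averaging turns statements about eigenvectors into statements about the resolvent at a fixed real energy.

\begin{lemma}\label{averaging}
Let $F(X,x,\lambda,\psi)\geq0$ be measurable and even in $\psi$. Then
\[\E\sum_{x\in S}\sum_j\psi_j(x)^2F(X,x,\lambda_j,\psi_j)=r\int_\R\E\big[f(\theta)F(X^y+\theta e_ye_y^T,y,\lambda,\psi)\big]\,d\lambda,\]
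where $\theta=1/R^y_{yy}(\lambda)$ and $\psi=R^y(\lambda)e_y/\|R^y(\lambda)e_y\|$. Moreover, if $I$ is an interval in a fixed compact subset of $(2\sqrt K,\infty)\setminus\{d\}$, then
\begin{equation}\label{wegner}
\sum_{x\in S}\psi_j(x)^2\geq c\quad\text{whenever }\lambda_j\in I,\qquad\E\,\#\{j:\lambda_j\in I\}\leq Cr|I|.
\end{equation}
\end{lemma}

\begin{proof}
Fix $X^x$ and let $\vartheta(\lambda)=1/R^x_{xx}(\lambda)$. Since $R_{xx}=(\vartheta-a_x)^{-1}$, the eigenvalues that contribute at $x$ are the solutions of $\vartheta(\lambda)=a_x$. For all but finitely many $a_x$, none of them is an eigenvalue of $X^x$. Each is then simple, with unit eigenvector $\psi$ proportional to $R^x(\lambda)e_x$. Differentiation gives $\vartheta'(\lambda)=\psi(x)^{-2}$, and the identity is the change of variables $a_x=\vartheta(\lambda)$.

The first bound in \eqref{wegner} follows from $\psi_j=G(\lambda_j)A\psi_j$. The second follows from the first and the identity with $F=\one\{\lambda\in I\}$.
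\end{proof}

All our upper bounds come from the next proposition.

\begin{prop}\label{moments}
Let $q$ be admissible and $0<\eta\leq1$.
\begin{enumerate}[\upshape(a)]
\item $\E\gamma_y^{q/2}\leq C\big(\eta+p^{1/(q-1)}\big)^{q/2}$.
\item If $p\eta^{1-q}$ is sufficiently small, then $\E\|(R-G)e_x\|_q^q\leq Cp\eta^{1-q}$ for every $x$.
\end{enumerate}
\end{prop}

\begin{proof}
The rows of the identity $R=G+GAR$ give
\begin{equation}\label{rows}
u_x=\sqrt\eta\,Ge_x+\sum_wG_{xw}\phi_w.
\end{equation}
By Lemma \ref{graph}(a) for Hilbert-valued functions,
\[\sum_x\gamma_x^{q/2}\leq CN\eta^{q/2}+C\sum_w|t_w|^q(\gamma_w^w)^{q/2}.\]
Put $Y=\E\gamma_y^{q/2}$, which is finite. Lemma \ref{onespike}, \eqref{remove} and Jensen's inequality give
\[Y\leq C\eta^{q/2}+Cp\,\E\gamma_y^{1-q/2}\leq C\eta^{q/2}+CpY^{(2-q)/q}.\]
One of the last two terms is at least $Y/2$, and (a) follows.

For (b), use $(R-G)e_x=GARe_x$ and $a_wR_{wx}=t_wR^w_{wx}$. Since $\gamma_w^w\geq c\eta$, the same lemmas yield
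\[\E\|(R-G)e_x\|_q^q\leq Cp\eta^{1-q}\sum_w\E|R^w_{wx}|^q\leq Cp\eta^{1-q}\big(1+\E\|(R-G)e_x\|_q^q\big).\]
The last term can be absorbed on the left.
\end{proof}

\begin{lemma}\label{diagonal}
If $N^{-2}\leq\eta\to0$, then $R_{yy}(E+i\eta)\to g$ in probability.
\end{lemma}

\begin{proof}
Choose an admissible $q$ and put $\eta_1=p^{1/(2q-2)}$. For $\eta\geq\eta_1$ the claim follows from Proposition \ref{moments}(b) and Lemma \ref{graph}(b). Otherwise, double $\eta$ until it lies in $[\eta_1,2\eta_1)$. By the resolvent identity, each doubling changes $R_{yy}$ by at most the current value of $\gamma_y$. By Proposition \ref{moments}(a), the moment of order $q/2$ of the total change is at most $C\eta_1^{q/2}\log N$, which tends to zero.
\end{proof}

We also need to know that there are outliers near $E$ with high probability, and not only on average. We obtain this from Minami's estimate by keeping track of its constant.

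\begin{prop}\label{density}
Suppose that $f$ is continuous at $\omega(E)$, that $\eta\to0$, and that $r\eta\to\infty$. Then $Z=\sum_wm_w$ satisfies $Z/r\to\pi\rho(g)$ in probability.
\end{prop}

\begin{proof}
For nonreal $\sigma$ let $\mathcal P_\sigma(v)=|\im\sigma|/(\pi|v-\sigma|^2)$, a probability density on $\R$. For $w\in S$ we have $m_w=\pi\mathcal P_\sigma(1/a_w)$ with $\sigma=R^w_{ww}$. Lemma \ref{diagonal} thus gives $\E Z/r\to\pi\rho(g)$.

The Gram matrix of the vectors $\phi_w$ is $\eta AR^*RA$. It has trace $Z$ and norm at most $C/\eta$. If $\Delta_{ww'}$ denotes the Gram determinant of $\phi_w$ and $\phi_{w'}$, then
\[Z^2=\sum_{w\neq w'}\Delta_{ww'}+\sum_{w,w'}|\langle\phi_w,\phi_{w'}\rangle|^2\leq\sum_{w\neq w'}\Delta_{ww'}+CZ/\eta.\]
The last term has expectation $o(r^2)$.

Fix $w\neq w'$ and all other entries of $A$, and regard $\Delta_{ww'}$ as a function of $v=1/a_w$ and $v'=1/a_{w'}$. Let $\sigma$ and $\sigma'$ be the diagonal entries at $w$ and $w'$ of the resolvent with both spikes removed. By \eqref{cavity}, $\phi_{w'}$ differs from $a_{w'}u^w_{w'}$ by a multiple of $\phi_w$. Therefore
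\[\Delta_{ww'}\leq m_w\|a_{w'}u^w_{w'}\|^2=\pi m_w\mathcal P_{\sigma'}(v'),\qquad\int\Delta_{ww'}\,dv\leq\pi^2\mathcal P_{\sigma'}(v').\]
Symmetrically, $\int\Delta_{ww'}\,dv'\leq\pi^2\mathcal P_\sigma(v)$. For any open interval $U$ containing $g$, it follows that
\[\iint\Delta_{ww'}\,\rho(v)\rho(v')\,dv\,dv'\leq\pi^2\sup_U\rho^2+C\int_{\R\setminus U}(\mathcal P_\sigma+\mathcal P_{\sigma'}).\]
For a uniform pair $w\neq w'$, both $\sigma$ and $\sigma'$ tend to $g$ in probability. Both vertices lie in $S$ with probability $p^2$, and otherwise $\Delta_{ww'}=0$. Shrinking $U$, we get $\limsup\E Z^2/r^2\leq\pi^2\rho(g)^2$. Hence the variance of $Z/r$ tends to zero.
\end{proof}

\section{Proof of the Main Results}

We begin with Theorem \ref{width} and keep its assumptions until it is proved. Write $D=D(E)$ and $\beta=1/s\in(1,2)$. The admissible exponents are those in $(\beta,2)$, and
\begin{equation}\label{scales}
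p=\Gamma^{\beta-1},\qquad\Gamma=N^{-s(1-D)},\qquad p\Gamma=N^{-(1-D)}.
\end{equation}
Take $q$ close to $\beta$ in Proposition \ref{moments}(a). For every fixed $\eps>0$ and every sequence $0<\eta\leq\Gamma$, we obtain
\begin{equation}\label{upper}
\gamma_y\leq N^\eps\Gamma\qquad\text{with high probability.}
\end{equation}
This is the upper bound in Theorem \ref{width}. It requires no condition on $f$ at $\omega(E)$.

For the lower bound, we first show that the spikes do not cancel the interaction between two vertices, even when that interaction is slightly smaller than $\Gamma$. Put
\[\eps_0=\tfrac1{16}\min\{\kappa(\beta-1),\,(1-D)/3\}.\]

\begin{prop}\label{tunnel}
Let $N^\kappa/r\leq\eta\leq\Gamma$ and $N^{1-D}\leq K^\ell\leq N^{1-D+\eps_0}$. Then a random $\ell$-pair satisfies $|R_{xw}(E+i\eta)|\geq g\zeta^\ell/4$ with high probability.
\end{prop}

\begin{proof}
Put $H=N^{\eps_0}\Gamma$, which is a negative power of $N$. Choose $\eta_1\in(H/2,H]$ so that $\eta_1/\eta$ is a power of two. By \eqref{scales} we have $\zeta^\ell\geq N^{-\eps_0}\Gamma$. Since $\eps_0<D$, Lemma \ref{graph}(d) applies.

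\textit{Step} 1. We compare $R(E+i\eta_1)$ with $G(E)$. At $q=\beta$, the quantity
\begin{equation}\label{choice}
N^{qs-1}\big(pH^{1-q}+H^q\big)
\end{equation}
equals $N^{-\eps_0(\beta-1)}+H^\beta$. Fix $q>\beta$ so close to $\beta$ that it is still $O(N^{-2c})$ for some $c>0$. In particular $p\leq H^{q-1}$. Let $W=R(E+i\eta_1)-G(E)$. Proposition \ref{moments}(b), Lemma \ref{graph}(a) and the resolvent identity give
\[\E\|We_x\|_q^q\leq C(pH^{1-q}+H^q)\qquad\text{for every }x.\]
By Lemma \ref{graph}(c) and Markov's inequality, a random $\ell$-pair has $(P_\ell)_{xw}\leq N^cK^{-\ell}$ with high probability. Hence
\[\Prob\big(|W_{xw}|>g\zeta^\ell/8\big)\leq o(1)+CN^cK^{-\ell}\zeta^{-q\ell}(pH^{1-q}+H^q).\]
As $K^{-\ell}\zeta^{-q\ell}\leq N^{qs-1}$, the right side tends to zero by the bound on \eqref{choice}. Thus $|R_{xw}(E+i\eta_1)|\geq3g\zeta^\ell/8$ with high probability.

\textit{Step} 2. We show that the vectors $u_x$ are not concentrated in any one direction. Evaluate them at $E+i\eta'$, where $\eta\leq\eta'\leq H$. We claim that
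\begin{equation}\label{direction}
\E\sup_{\|\xi\|=1}\frac1N\sum_x|u_x\cdot\xi|^q\leq CN^{-\kappa(q-1)}H^{q/2}.
\end{equation}
By \eqref{rows} and Lemma \ref{graph}(a),
\[\frac1N\sum_x|u_x\cdot\xi|^q\leq C(\eta'/N)^{q/2}+\frac CN\sum_w|\phi_w\cdot\xi|^q.\]
The first term satisfies the required bound. Split the last sum according to whether $|t_w|$ exceeds $T=N^{-\kappa}/H$. We have $\sum_w|\phi_w\cdot\xi|^2=\eta'\|AR\xi\|^2\leq C/\eta'$. By H\"older's inequality the sum is therefore at most
\[C\,\#\{w:|t_w|>T\}^{1-q/2}(\eta')^{-q/2}+\sum_{w:|t_w|\leq T}|t_w|^q(\gamma_w^w)^{q/2}.\]
This bound does not involve $\xi$. By Lemma \ref{onespike} and Proposition \ref{moments}(a), its expectation is at most
\[CrT^{q/2-1}(r\eta')^{-q/2}+CrT^{q-1}H^{q/2}\leq CrH^{1-q/2}N^{-\kappa(q-1)}.\]
Dividing by $N$ and using $p\leq H^{q-1}$ proves \eqref{direction}.

\textit{Step} 3. We descend from $\eta_1$ to $\eta$. Let $\eta\leq\eta'\leq\eta_1/2$, and let $u_x$ and $u'_x$ be evaluated at $\eta'$ and $2\eta'$ respectively. The resolvent identity gives
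\[|R_{xw}(E+i\eta')-R_{xw}(E+2i\eta')|\leq|u_x\cdot u'_w|.\]
Put $b=N^{\eps_0}H$. Define $\hat u_x$ and $\hat u'_x$ by replacing every vector of squared norm greater than $b$ by zero. By Proposition \ref{moments}(a), this affects our pair with probability $O(N^{-\eps_0/2})$.

The function $F(x,w)=|\hat u_x\cdot\hat u'_w|^2$ is the bilinear product of $\hat u_x\otimes\overline{\hat u_x}$ and $\hat u'_w\otimes\overline{\hat u'_w}$. These tensors have norm at most $b$. Consequently
\begin{align*}
\frac1N\sum_{x,w}(P_\ell)_{xw}F(x,w)&\leq b^2\|P_\ell-J\|+\frac1{N^2}\sum_{x,w}F(x,w)\\
&\leq b^2\|P_\ell-J\|+b^{2-q/2}\sup_{\|\xi\|=1}\frac1N\sum_x|u_x\cdot\xi|^q.
\end{align*}
By Lemma \ref{graph}(c) and \eqref{direction}, the expectation is at most $CN^{-16\eps_0}b^2=CN^{-12\eps_0}\Gamma^2$. So, outside an event of probability $O(N^{-\eps_0/2})$,
\[|u_x\cdot u'_w|\leq N^{-2\eps_0}\Gamma\leq N^{-\eps_0}\zeta^\ell.\]
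There are $O(\log N)$ doublings between $\eta$ and $\eta_1$. With high probability their total effect is $o(\zeta^\ell)$, and Step 1 completes the proof.
\end{proof}

We now show that a lower bound on $\gamma_y$ improves itself. The idea is that a typical vertex is close enough to some spike with large $m_w$ to inherit a large imaginary part from it.

\begin{prop}\label{improve}
Let $N^\kappa/r\leq\eta\leq\Gamma$ and fix $0<\delta\leq\eps_0/2$. If $\gamma_y\geq N^{-\delta}\Gamma$ with high probability, then $\gamma_y\geq N^{-s\delta}\Gamma$ with high probability.
\end{prop}

\begin{proof}
Put $h=N^{-s\delta}\Gamma$ and $L=\{x:\gamma_x<h\}$. We must show that $|L|/N\to0$ in probability. Fix an integer $n>3/(1-s)$, and set $\eps=\delta/n$ and $M_k=N^{k\eps}/\Gamma$. For $0\leq k\leq n$ define
\[m^{(k)}_w=m_w\one\{M_{k-1}<m_w\leq M_k\},\]
and let $\ell_k$ be the least integer with
\[K^{\ell_k}\geq N^\eps M_k/p=N^{1-D+(k+1)\eps}.\]
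Proposition \ref{tunnel} applies to every $\ell_k$.

\textit{Step} 1. These classes contain almost all of $Z$. If $m_w>M_n$, then $\gamma_w^w<N^{-\delta}\Gamma$. Lemma \ref{onespike} therefore gives
\[\E\Big[Z-\sum_k\|m^{(k)}\|_1\Big]\leq Cr\,\Prob(\gamma_y^y<N^{-\delta}\Gamma)+Cr\,\E\min\{1,(M_{-1}\gamma_y^y)^{1/2}\}.\]
This is $o(r)$, by the hypothesis and \eqref{upper}. Since $\rho(g)>0$, Proposition \ref{density} shows that with high probability
\begin{equation}\label{mass}
cr\leq\sum_k\|m^{(k)}\|_1\leq Z\leq Cr.
\end{equation}

\textit{Step} 2. A walk of length $\ell_k$ spreads the $k$th class evenly. We have $\|m^{(k)}\|^2\leq M_kZ$. On the event \eqref{mass}, Lemma \ref{graph}(c) gives
\[|m^{(k)}\cdot(P_{\ell_k}-J)\one_L|^2\leq N^{o(1)}K^{-\ell_k}M_kZN\leq N^{-\eps+o(1)}r^2.\]
Summing over $k$, we find that with high probability
\begin{equation}\label{spread}
cr\,\frac{|L|}N\leq\sum_km^{(k)}\cdot P_{\ell_k}\one_L+o(r).
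\end{equation}

\textit{Step} 3. Such a walk rarely ends in $L$. For a random $\ell_k$-pair,
\[\E\big[m^{(k)}\cdot P_{\ell_k}\one_L\big]=N\,\E\big[m^{(k)}_w;\,\gamma_x<h\big].\]
Condition on the pair and on $X^w$, and write $\gamma=\gamma_w^w$. The event $|R^w_{xw}|<g\zeta^{\ell_k}/4$ has probability $o(1)$, by Proposition \ref{tunnel} and \eqref{remove}. Since $\E_wm_w\leq Cp$, it contributes $o(p)$ to the last expectation. We may also assume that $\gamma\leq1/M_{k-1}$, because otherwise $m_w^{(k)}=0$.

As $v=1/a_w$ runs over $\R$, the number $t_w=(v-R^w_{ww})^{-1}$ runs once around a circle, and $m_w\,dv=\gamma\,|dt_w|$. By \eqref{cavity},
\[u_x=u_x^w+t_wR^w_{xw}u_w^w,\qquad\|u_w^w\|=\sqrt\gamma.\]
The values of $t_w$ for which $\|u_x\|^2<h$ thus form a set of diameter at most $C\zeta^{-\ell_k}\sqrt{h/\gamma}$. A subset of a circle has length at most $2\pi$ times its diameter. Hence
\[\E_w\big[m_w^{(k)};\gamma_x<h\big]\leq Cp\,\zeta^{-\ell_k}\sqrt{h\gamma}\leq Cp\Big(\frac h{M_{k-1}\zeta^{2\ell_k}}\Big)^{1/2}.\]
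By \eqref{scales},
\[M_{k-1}\zeta^{2\ell_k}\geq c\,\Gamma N^{(k-1)\eps-2s(k+1)\eps}\geq c\,\Gamma N^{-(2s-1)\delta-3\eps}=c\,hN^{(1-s)\delta-3\eps}.\]
The last exponent is positive by the choice of $n$. The sum in \eqref{spread} therefore has expectation $o(Np)=o(r)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{width}]
Only the lower bound remains. Let $\delta=\min\{\eps,\eps_0/2\}$ and
\[\eta_j=\max\{\eta,N^{-j(1-s)\delta}\Gamma\}.\]
We show by induction that $\gamma_y\geq N^{-\delta}\Gamma$ at $\eta_j$ with high probability. At $\eta_0=\Gamma$ this follows from $\gamma_y\geq c\Gamma$. If it holds at $\eta_j$, Proposition \ref{improve} improves it to $\gamma_y\geq N^{-s\delta}\Gamma$. The monotonicity of $\gamma_y/\eta$ then gives the claim at $\eta_{j+1}$. We reach $\eta$ after at most $\lceil D/((1-s)\delta)\rceil$ steps, a number that does not depend on $N$.
\end{proof}

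Above the edge, Proposition \ref{moments}(b) remains effective below the eigenvalue spacing.

\begin{lemma}\label{bound}
Let $E>E_c$ and $E\neq d$. Suppose that $z_N\to E$, with either $z_N$ real or $\im z_N\geq c/r$. Then $\|R(z_N)e_y-g\zeta^{\dist(y,\cdot)}\|\to0$ in probability. The same holds for $R^y$.
\end{lemma}

\begin{proof}
Since $s>\max\{\alpha,1/2\}$, there is an admissible $q$ with $\alpha q<1$. Then $p\eta^{1-q}\to0$ whenever $\eta\geq1/(r\log N)$. If $\im z_N\geq1/(r\log N)$, the claim follows from Proposition \ref{moments}(b), Lemma \ref{graph}(b) and the inequality $\|\cdot\|\leq\|\cdot\|_q$. If $z_N$ is real, take $\eta=1/(r\log N)$. By \eqref{wegner}, $\eta\|R(z_N)\|\to0$ in probability, and
\[\|R(z_N)e_y-R(z_N+i\eta)e_y\|\leq\eta\|R(z_N)\|\,\|R(z_N+i\eta)e_y\|.\]
The statement for $R^y$ follows from \eqref{remove}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
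By interlacing, at most $|S|+1$ eigenvalues lie in $I$. Also $|S|/r\to1$ in $L^2$.

\textit{Step} 1. Let $E>2\sqrt K$ and $E\neq d$. Let $A_S$ and $G_S$ be the restrictions of $A$ and $G(E)$ to $S$, and let $\iota:\C^S\to\C^N$ be the inclusion. Count the negative eigenvalues of
\[\begin{pmatrix}E-B&\iota\\ \iota^*&A_S^{-1}\end{pmatrix}\]
using each of its two Schur complements. This shows that $\#\{j:\lambda_j>E\}$ differs by at most one from the number of negative eigenvalues of $A_S^{-1}-G_S$. By Lemma \ref{graph}(b),
\[\E\|G_S-g\|_{\mathrm{HS}}^2\leq r\,\E|G_{yy}(E)-g|^2+Cp^2N=o(r).\]
The Hoffman--Wielandt inequality now shows that the eigenvalue distribution of $A_S^{-1}-G_S$ converges in probability to the law with density $\rho(\cdot+g)$. Thus
\[r^{-1}\#\{j:\lambda_j>E\}\longrightarrow\int_{\omega(E)}^\infty f(\theta)\,d\theta.\]
The limit is continuous in $E$, so by monotonicity the first assertion follows for every $I$. The convergence also holds in $L^1$.

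\textit{Step} 2. For the second assertion, Step 1 allows us to discard a small neighborhood of $d$. So assume that $d\notin I$. Apply Lemma \ref{averaging} with
\[F=\one\Big\{\lambda\in I,\ \min_\pm\|\psi\pm\Phi_{x,\lambda}\|>\eps\Big\}.\]
By Lemma \ref{bound} and dominated convergence, the right side of that identity is $o(r)$. By \eqref{wegner}, each eigenvector counted in the assertion contributes at least $c$ to the sum on the left. This proves the second assertion.

\textit{Step} 3. Let $I\subset(2\sqrt K,E_c)$, and note that $E_c<d$. Fix $E\in I$ such that $f$ is continuous at $\omega(E)$, and take $0<\kappa<\min\{D(E),\eps/5\}$. Let $\eta=N^{-\kappa}/r$. By \eqref{wegner}, with high probability no eigenvalue lies within $\eta$ of $E$. Together with \eqref{upper}, this gives with high probability
\[\|R(E)e_y\|^2\leq2\gamma_y/\eta\leq N^{D(E)+2\kappa},\qquad|R_{yy}(E)-R_{yy}(E+i\eta)|\leq2\gamma_y.\]
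By \eqref{upper} and Lemma \ref{diagonal}, it follows that $R_{yy}(E)\to g$ in probability. If $f(\omega(E))>0$, then Theorem \ref{width} at $\eta=N^\kappa/r$ also gives, with high probability,
\[\|R(E)e_y\|^2\geq\gamma_y/\eta\geq N^{D(E)-2\kappa}.\]
The same statements hold for $R^y$. In Lemma \ref{averaging} we have $\psi(y)^2=R^y_{yy}(E)^2/\|R^y(E)e_y\|^2$. So either $f(\theta)\to0$ in probability, or with high probability $\psi(y)^2$ lies between the two numbers $b_\pm(E)=N^{-D(E)\pm\eps/2}$.

For $\lambda_j\in I$, write $A\psi_j=\xi_j+\xi_j'$, where $\xi_j$ retains the coordinates at which $b_-(\lambda_j)\leq\psi_j(x)^2\leq b_+(\lambda_j)$. The preceding paragraph applies to almost every $E\in I$. By dominated convergence in Lemma \ref{averaging},
\begin{equation}\label{onspikes}
\E\sum_{j:\lambda_j\in I}\|\xi_j'\|^2=o(r).
\end{equation}

It remains to pass from the spikes to all vertices. Fix $\delta>0$. The spectrum of $B$ stays at a positive distance from $I$. Hence there are polynomials $Q_\lambda$, with degrees and coefficients bounded by $C_\delta$ uniformly for $\lambda\in I$, such that $\|G(\lambda)-Q_\lambda(B)\|\leq\delta$. Put $\tilde\psi_j=Q_{\lambda_j}(B)\xi_j$. Since $\psi_j=G(\lambda_j)A\psi_j$,
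\[\|\psi_j-\tilde\psi_j\|\leq C(\delta+\|\xi'_j\|).\]
The graph has bounded degree. So $\tilde\psi_j$ has at most $C_\delta/b_-$ nonzero coordinates, and each has square at most $C_\delta b_+$, where $b_\pm=b_\pm(\lambda_j)$.

At a coordinate where $\psi_j^2>N^{\eps/2}b_+$, we therefore have $|\psi_j|\leq2|\psi_j-\tilde\psi_j|$. The coordinates where $\psi_j^2<N^{-\eps/2}b_-$ carry mass at most $C_\delta N^{-\eps/2}+\|\psi_j-\tilde\psi_j\|^2$. By \eqref{onspikes}, the upper limit of the expression in the third assertion is at most $C\delta^2$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\section{Local Statistics}

Above the edge, a new spike tuned to a given energy adds one eigenvalue there and hardly moves the neighboring ones. This property identifies the limiting point process.

\begin{theorem}\label{poisson}
Under the assumptions of Theorem \ref{main}, let $E>E_c$, $E\neq d$, and suppose that $f$ is continuous at $\omega(E)$. Then
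\[\Xi=\sum_j\delta_{r(\lambda_j-E)}\]
converges in distribution, in the vague topology, to the Poisson process on $\R$ with constant intensity $f(\omega(E))\,\omega'(E)$.
\end{theorem}

\begin{proof}
Fix a nonnegative $h\in C^1_c(\R)$, and put $\Lambda_N(\tau)=\E e^{-\tau\Xi(h)}$ for $0\leq\tau\leq1$. Differentiate in $\tau$, multiply and divide the term of $\lambda_j$ by $\sum_{x\in S}\psi_j(x)^2$, and apply Lemma \ref{averaging}. With $\lambda=E+\chi/r$, we obtain
\begin{equation}\label{mecke}
-\Lambda_N'(\tau)=\int h(\chi)\,\E\big[f(\theta)\,b^{-1}e^{-\tau\widetilde\Xi(h)}\big]\,d\chi.
\end{equation}
Here $\theta$ and $\psi$ are as in that lemma, $b$ is the mass of $\psi$ on $S\cup\{y\}$, and $\widetilde\Xi$ is the point process of $X^y+\theta e_ye_y^T$. By \eqref{wegner}, $f(\theta)b^{-1}$ is bounded.

Fix $\chi$. With high probability no other spike lies within any fixed distance of $y$. Lemma \ref{bound} thus gives, in probability,
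\[\theta\to\omega(E),\qquad b^{-1}\to1+\sum_{j\geq1}dK^{j-1}\zeta^{2j}=\frac{1+\zeta^2}{1-K\zeta^2}=\omega'(E).\]

Let $\Xi^y$ be the point process of $X^y$, and let $z=E+\chi'/r$ with $\chi'$ fixed in the upper half-plane. Take the trace in \eqref{rankone} and use $1/\theta=R^y_{yy}(\lambda)$. By Lemma \ref{bound},
\[\int\frac{(\widetilde\Xi-\Xi^y)(dt)}{\chi'-t}=\frac1{\chi'-\chi}\,\frac{R^y(z)e_y\cdot R^y(z)e_y}{R^y(\lambda)e_y\cdot R^y(z)e_y}\longrightarrow\frac1{\chi'-\chi}\]
in probability. By interlacing, the function $V(t)=(\widetilde\Xi-\Xi^y-\delta_\chi)((t,\infty))$ satisfies $|V|\leq2$. Integration by parts turns the last limit into $\int V(t)(\chi'-t)^{-2}\,dt\to0$.

The real and imaginary parts of the functions $(\chi'-t)^{-2}$ span a dense subspace of the mean-zero functions in $L^1(\R)$. Indeed, a bounded function annihilating them has a constant harmonic extension. Hence $\int Vh'\to0$, which says that $\widetilde\Xi(h)-\Xi^y(h)\to h(\chi)$ in probability.

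Since $\Xi^y=\Xi$ with probability at least $1-p$, equation \eqref{mecke} becomes
\[-\Lambda_N'(\tau)=f(\omega(E))\,\omega'(E)\,\Lambda_N(\tau)\int he^{-\tau h}\,d\chi+o(1).\]
The error is uniformly bounded and tends to zero for each $\tau$. As $\Lambda_N(0)=1$, integration gives
\[\Lambda_N(1)\longrightarrow\exp\Big(-f(\omega(E))\,\omega'(E)\int(1-e^{-h})\,d\chi\Big).\]
This is the Laplace functional of the stated Poisson process.
\end{proof}

\section{Example and Further Work}

\begin{example}
Take a random $17$-regular graph, whose limiting spectrum is $[-8,8]$. Add about $N^{3/4}$ spikes, uniformly distributed on $[4,12]$. Each exceeds the threshold $\sqrt K-1/\sqrt K=15/4$ for creating an outlier. The mobility edge is
\[E_c=16^{3/4}+16^{1/4}=10,\qquad\omega(E_c)=63/8.\]
Asymptotically, a fraction $33/64$ of the outliers lie above $10$, and almost all of their eigenvectors are bound to single spikes. Almost all of the remaining eigenvectors are extended. For instance, at $E=6\sqrt2$ we have $s=5/8$. A typical eigenvector near this energy occupies about $N^{1/3}$ vertices, and $\Gamma=N^{-5/12}$ is much larger than the spacing $N^{-3/4}$.
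\end{example}

Our arguments leave the following questions open.
\begin{enumerate}
\item Are the local statistics between $2\sqrt K$ and $E_c$ those of the Gaussian orthogonal ensemble, and what are they at $E_c$?
\item If $p$ is a small constant, is a typical outlier eigenvector in $(2\sqrt K,d)$ spread over a positive fraction of the graph? Our bootstrap would then require an unbounded number of steps.
\item Is there a similar edge when $A_N$ has a nontrivial bulk, or when $B_N$ is a general polynomial in random permutations?
\end{enumerate}
For a general polynomial, the proof suggests replacing $1/s$ by the critical exponent $q$ for boundedness of the limiting resolvent on $\ell^q$.

\end{document}
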